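# The Evaluation Complexity of Gradient-Free Nash Equilibrium Seeking in $N$-Coalition Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many cost evaluations are needed to find the Nash equilibrium of a smooth, strongly monotone $N$-coalition game. Let each coalition have $m$ players and an action of dimension $p$, let $n$ be the total dimension, and let $\kappa$ be the condition number. We give a distributed gradient-free strategy with a constant step-size that converges geometrically to the exact equilibrium. It reaches relative mean-square error $\varepsilon$ with $O(pJ)$ evaluations per player, where $J=\lceil\log(1/\varepsilon)/\log(1+\sqrt m/\kappa)\rceil$. When $n\ge CJ^6$, no randomized strategy, even a centralized one, improves on this by more than a constant factor. For every dimension and every coalition size, the complexity is $p\min\{n,1+\kappa/\sqrt m\}$ up to one logarithmic factor.

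## I. Introduction

Many networked decision problems combine cooperation with competition. The plants of a firm, for example, minimize a common cost while the firm competes with other firms. An $N$-coalition game models both levels. When the costs are available only through a simulator, a main expense in finding a Nash equilibrium (NE) is the number of cost evaluations.

Pang and Hu [1] treated this problem by Gaussian smoothing and gradient tracking. Their main theorem gives geometric convergence to a neighborhood of the NE,
$$\limsup_{t\to\infty}\mathbb E\|x_t-x^*\|^2\le O(\alpha)+O(\mu),$$
where $\alpha$ is the step-size and $\mu$ the smoothing parameter. With smoothness constant $\mathcal L$ and monotonicity constant $\chi$, the theorem requires $\alpha<\chi/(24n(n+4)\mathcal L^2)$, and its contraction factor is at least $1-\chi\alpha$. The guaranteed time constant is therefore at least of order $n^2\mathcal L^2/\chi^2$. The present paper removes the limiting error and identifies the best possible speed.

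**Related Work.** Continuous-time strategies for coalition games appear in [2], [3]. With gradients, exact linear convergence is known [4], [5]. With function values, [6] extends [1] to uncoordinated step-sizes, and [7] proves almost sure convergence under strict monotonicity. Variance-reduced gradient-free methods for distributed minimization are studied in [8]. None of these works determines the number of evaluations that a coalition game requires.

Our strategy adapts known tools. These are Popov's extrapolation [9], the snapshot and anchoring scheme for finite-sum variational inequalities of [10], [11], and its batched form [12]. A logarithm in the denominator of a finite-sum complexity was observed for minimization in [13].

The closest lower bound is due to Dorn et al. [14]. They prove that $\Omega(d\min\{d,\sqrt\kappa\})$ exact values are needed for a single $d$-dimensional saddle function, and they leave the sharp dependence on the coupling open. A bound of $\Omega(\kappa\log(1/\varepsilon))$ matrix-vector products for linear systems is proved in [15]. First-order finite-sum bounds for span methods are proved in [16]. Neither of the last two captures the dimension factor caused by scalar queries.

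Like [14] and [17], we study a random matrix conditioned on the queries, and our Lemma 8 was prompted by the posterior trace identity of [14]. Spreading a weak signal over all components of a sum is also used in [18].

**Contributions.**

1) Under weaker assumptions than those of [1], the actions converge geometrically to the exact NE, at a cost of $O(pJ)$ evaluations per player (Theorem 1). For the scalar actions of [1] this is $O((m+\sqrt m\,\kappa)\log(1/\varepsilon))$. For $\kappa\ge\sqrt m$, it saves a factor $\sqrt m$ over the extragradient method with full finite-difference gradients.

2) This rate is optimal, jointly in $p,m,\kappa,\varepsilon$, among all randomized strategies when $n\ge CJ^6$ (Theorem 2).

3) With no restriction on the dimension or on the number of players, the complexity is $p\min\{n,1+\kappa/\sqrt m\}$ up to a factor $O(\log(\kappa/\varepsilon))$ (Theorem 3).

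**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle\cdot,\cdot\rangle$ the Euclidean or Frobenius inner product. The coordinate vectors are $e_k$, Euler's number is $\mathrm e$, and $Z^\dagger$ is the conjugate transpose of $Z$. A subscript $\mathcal F$ means conditioning on $\mathcal F$. The letters $c,C$ denote positive absolute constants.

## II. Problem Statement

### A. Game Formulation

**Definition 1.** Coalition $i\in\{1,\dots,N\}$ has $n_i$ players, each of whom controls a nonempty block of the coalition's action $x^i\in\mathbb R^{p_i}$. The joint action is $x\in\mathbb R^n$, where $n=\sum_ip_i$. Player $j$ has a local cost $f^i_j:\mathbb R^n\to\mathbb R$, and the coalition's cost is $f^i=\frac1{n_i}\sum_jf^i_j$. A point $x^*$ is a NE if $x^{i*}$ minimizes $f^i(\cdot,x^{-i*})$ for every $i$.

As in [1], the played actions are public, and a player can evaluate its own cost at points of its choice. Messages travel along a digraph inside each coalition. Write $\nabla_i=\nabla_{x^i}$ and $F=(\nabla_1f^1,\dots,\nabla_Nf^N)$, and put
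$$p=\max_ip_i,\qquad m=\frac{p}{\max_i(p_i/n_i)}\in[1,p].$$
For coalitions of equal size and dimension, $m$ is the coalition size. For scalar actions, $p=m=\max_in_i$.

**Assumption 1.** Each coalition's digraph is strongly connected, with diameter at most $D$.

**Assumption 2.** Each $\nabla f^i_j$ is $L$-Lipschitz, and for all $x,y$,
$$\sum_{i=1}^N\frac1{n_i}\sum_{j=1}^{n_i}\|\nabla_if^i_j(x)-\nabla_if^i_j(y)\|^2\le L^2\|x-y\|^2.\tag{1}$$

**Assumption 3.** There is $\chi>0$ such that $\langle F(x)-F(y),x-y\rangle\ge\chi\|x-y\|^2$ for all $x,y$.

**Remark 1.** The assumptions of [1] imply these with $L=\sqrt N\mathcal L$. We do not need doubly stochastic weights or convex local costs. By (1) and Jensen's inequality, $F$ is $L$-Lipschitz, so $\kappa=L/\chi\ge1$. Strong monotonicity gives $F$ a unique zero and makes $f^i$ convex in $x^i$. That zero is therefore the unique NE.

### B. Evaluation Complexity

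**Definition 2.** Fix $L,\chi,R>0$ and $N\ge2$ coalitions with $n_i=m$ and $p_i=p$. A game is *admissible* if it satisfies Assumptions 2 and 3 and $\|x^*\|\le R$. Let $T(\varepsilon)$ be the least integer $T$ for which some strategy evaluates each local cost at most $T$ times and, on every admissible game, returns $\hat x$ with
$$\mathbb E\|\hat x-x^*\|^2\le\varepsilon R^2.$$
The strategy may be centralized, randomized and adaptive. Its query points are arbitrary, and the answers are exact.

For $0<\varepsilon<1$, the results are stated in terms of
$$J=\left\lceil\frac{\log(1/\varepsilon)}{\log(1+\sqrt m/\kappa)}\right\rceil,\qquad \Lambda=\min\Big\{n,\ 1+\frac{\kappa}{\sqrt m}\Big\}.\tag{2}$$

### C. Preliminaries on Gaussian Matrices

The lower bounds use the following standard facts.

**Lemma 1.**

1) (See [19].) Let $g$ be a standard Gaussian vector and let $\psi$ be smooth with $\|\nabla\psi\|\le\ell$. Then $\mathbb E[g_a\psi]=\mathbb E\,\partial_a\psi$, $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2$, and $\mathbb P(\psi-\mathbb E\psi>s)\le\exp(-s^2/(2\ell^2))$. For standard complex Gaussians, the first identity reads $\mathbb E[g_a\psi]=\mathbb E[\partial\psi/\partial\bar g_a]$.

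2) (See [20].) If $G\in\mathbb R^{d\times d}$ has independent $\mathcal N(0,1/d)$ entries, then $\mathbb P(\|G\|>2+s)\le\exp(-ds^2/2)$.

3) (See [21].) Let $G\in\mathbb C^{h\times h}$ have independent $\mathcal{CN}(0,1/h)$ entries. Its singular values have the law of those of a bidiagonal matrix with independent entries, whose squares are Gamma variables with scale $1/h$ and shapes $h,\dots,1$ and $h-1,\dots,1$.

4) (See [22].) For the same complex $G$, the eigenvalues of $G^\dagger G$ form a determinantal process with a Hermitian kernel. Hence $\operatorname{Var}\operatorname{tr}\psi(G^\dagger G)\le\mathbb E\operatorname{tr}\psi(G^\dagger G)$ whenever $0\le\psi\le1$.

## III. Nash Equilibrium Seeking Strategy in $N$-Coalition Games

The strategy runs in epochs, with parameters
$$b=\lceil\sqrt m\rceil,\qquad B=\lceil pb/m\rceil,\qquad \alpha=\frac1{8L},\qquad\rho=\frac1{2b}.$$
For a coordinate $k$ of coalition $i$, let
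$$\hat\partial_kf^i_j(x)=\frac{f^i_j(x+\mu e_k)-f^i_j(x)}{\mu}.$$

An epoch starts at a played action $w$. Each player stores the vector $\pi^i_{j,0}=(\hat\partial_kf^i_j(w))_k\in\mathbb R^{p_i}$. At a later action $x_t$, it draws coordinates $k_1,\dots,k_B$ of its coalition uniformly, independently of one another and of the other players. It then forms
$$\pi^i_{j,t}=\pi^i_{j,0}+\frac{p_i}B\sum_{s=1}^B\big(\hat\partial_{k_s}f^i_j(x_t)-[\pi^i_{j,0}]_{k_s}\big)e_{k_s}.\tag{3}$$

The coalition computes the average $\phi^i_t$ of these vectors. This can be done exactly in $2D$ exchanges, by summing along a shortest-path in-tree and distributing along an out-tree. The trees are found once, by flooding the neighbor lists. The analysis allows an error of $L\mu/2$ in each coordinate of the average, so sufficiently many mixing steps with the matrices of [1] may be used instead.

Let $\phi_t$ stack the $\phi^i_t$. Starting from $x_0=z_1=w$, each player updates its own coordinates of
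$$x_t=(1-\rho)z_t+\rho w-\alpha\phi_{t-1},\tag{4a}$$
$$z_{t+1}=(1-\rho)z_t+\rho w-\alpha\phi_t.\tag{4b}$$

**Algorithm 1.** Choose $w_0$. For $k=0,1,\dots$, with $w=w_k$ and $\mu=\mu_k$:

1. Play $w$, compute $\pi^i_{j,0}$ and $\phi_0$, and set $x_0=z_1=w$.
2. For $t=1,\dots,2b$: play $x_t$ from (4a), compute (3) and $\phi_t$, and apply (4b).
3. Set $w_{k+1}=z_{2b+1}$.

## IV. Convergence Analysis

We first bound the estimation error and the progress in one epoch, and then iterate over the epochs. Assumptions 1–3 are in force throughout this section.

### A. Auxiliary Results

**Lemma 2.** We have $\phi_t=F(x_t)+\nu_t+\zeta_t$, where $\|\zeta_t\|\le\bar\zeta:=2nL\mu$ and, conditionally on the history before the sampling at step $t$,
$$\mathbb E\nu_t=0,\qquad\mathbb E\|\nu_t\|^2\le\frac{L^2}b\|x_t-w\|^2.$$

*Proof.* Let $F(x_t)+\nu_t$ be the value of $\phi_t$ obtained with exact partial derivatives and exact averaging. Then $\nu_0=0$, and $\nu_t$ is centered. By independence of the draws,
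$$\mathbb E\|\nu_t\|^2\le\sum_i\frac{p_i}{n_i^2B}\sum_j\|\nabla_if^i_j(x_t)-\nabla_if^i_j(w)\|^2.$$
Since $p_i/(n_iB)\le1/b$, the variance bound follows from (1).

Each finite difference has error at most $L\mu/2$. Including the averaging error, the error in coalition $i$ is at most $\sqrt{p_i}L\mu+p_iL\mu\le2p_iL\mu$. Summing over $i$ bounds $\|\zeta_t\|$. ∎

**Lemma 3.** Let $\beta=b/(8\kappa)$ and $W=\|w-x^*\|^2$. Conditionally on the start of the epoch,
$$\mathbb E\|z_{2b+1}-x^*\|^2\le\frac{W}{1+\beta/2}+40n^2\kappa^2\mu^2,$$
and $\mathbb E\|x_t-x^*\|^2\le2W+80n^2\kappa^2\mu^2$ for $0\le t\le2b$.

*Proof.* Put
$$a_t=\mathbb E\|z_t-x^*\|^2,\quad g_t=\mathbb E\|z_t-x_t\|^2,\quad s_t=\mathbb E\|x_t-w\|^2,\quad c_t=\mathbb E\|z_{t+1}-x_t\|^2,$$
so that $s_0=c_0=0$. The function $\ell(z)=\|z-x^*\|^2-\|z-x_t\|^2$ is affine. Hence (4b) gives
$$\ell(z_{t+1})=(1-\rho)\ell(z_t)+\rho\ell(w)-2\alpha\langle\phi_t,x_t-x^*\rangle.$$
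By Lemma 2, Assumption 3 and Young's inequality,
$$2\mathbb E\langle\phi_t,x_t-x^*\rangle\ge\chi\mathbb E\|x_t-x^*\|^2-\bar\zeta^2/\chi\ge\chi(a_t/2-g_t)-\bar\zeta^2/\chi.$$
Let $\gamma=\rho+\alpha\chi/2=\rho(1+\beta)$. Since $\rho\le1/2$ and $\alpha\chi\le1/8$,
$$a_{t+1}\le(1-\gamma)a_t+\rho W-\tfrac38g_t-\rho s_t+c_t+\alpha\bar\zeta^2/\chi.\tag{5}$$

Next, $c_t=\alpha^2\mathbb E\|\phi_t-\phi_{t-1}\|^2$ and $\mathbb E\|x_t-x_{t-1}\|^2\le2g_t+2c_{t-1}$. Split $\phi_t-\phi_{t-1}$ into the four terms $F(x_t)-F(x_{t-1})$, $\nu_t$, $-\nu_{t-1}$ and $\zeta_t-\zeta_{t-1}$. This gives
$$c_t\le\tfrac18(g_t+c_{t-1})+\tfrac\rho8(s_t+s_{t-1})+2\alpha\bar\zeta^2/\chi.\tag{6}$$

Define $\Psi_t=a_t+c_{t-1}+\frac{3\rho}4s_{t-1}$, so that $\Psi_1=W$. Adding twice (6) to (5) and using $1-\gamma\ge7/16>1/3$, we obtain
$$\Psi_{t+1}\le(1-\gamma)\Psi_t+\rho W+5\alpha\bar\zeta^2/\chi.$$
Since $\alpha/\gamma\le2/\chi$, iteration yields
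$$\Psi_{t+1}\le\frac{1+\beta(1-\gamma)^t}{1+\beta}W+40n^2\kappa^2\mu^2.$$
The first claim follows from $(1-\gamma)^{2b}\le\mathrm e^{-(1+\beta)}\le1/(2+\beta)$. The second follows from $\mathbb E\|x_t-x^*\|^2\le2a_{t+1}+2c_t\le2\Psi_{t+1}$. ∎

### B. Main Results

**Theorem 1.** Let $q=(1+\beta/4)^{-1}$ and $q_0=(1+\beta/2)^{-1}$. For any $R>0$, run Algorithm 1 with
$$\mu_k^2=\frac{(q-q_0)q^kR^2}{40n^2\kappa^2},\tag{7}$$
and put $\bar R=\max\{R,\|w_0-x^*\|\}$. Then
$$\mathbb E\|w_k-x^*\|^2\le q^k\bar R^2\le\Big(1+\frac{\sqrt m}{32\kappa}\Big)^{-k}\bar R^2.$$
Every action played in epoch $k$ has mean-square error at most $4q^k\bar R^2$, and the played actions converge to $x^*$ almost surely. Mean-square error $\varepsilon\bar R^2$ is reached with at most $832\,pJ$ evaluations per player and $O(\sqrt m\,J)$ averages.

*Proof.* Lemma 3 and (7) give
$$\mathbb E\|w_{k+1}-x^*\|^2\le q_0\mathbb E\|w_k-x^*\|^2+(q-q_0)q^kR^2.$$
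The bound on $w_k$ follows by induction, and the second part of Lemma 3 bounds the other actions. The mean-square errors are summable, which implies almost sure convergence.

An epoch uses $2b+1$ averages and at most $p+1+2b(B+1)$ evaluations per player. The latter number is at most $26p$, because $B+1\le3pb/m$ and $b^2\le4m$. Finally, $32J$ epochs suffice, since $\log(1+s/32)\ge\frac1{32}\log(1+s)$. ∎

**Remark 2.** If $\mu$ is held constant, Lemma 3 gives a limiting error $O(\mu^2)$, with no step-size term. If a round allows two evaluations and one exchange, as in [1], the tree implementation takes $O((p+\sqrt m\,D)J)$ rounds.

## V. Complexity Analysis

We now work in the setting of Definition 2, with $\kappa\ge4$. Both lower bounds use a quadratic game in which the coupling matrix is a normalized sum of $m$ independent matrices. Lemmas 4–6 limit the speed at which the conditional variance of the NE can fall. Lemmas 7 and 8 limit the ability of a strategy to locate small singular directions of the coupling.

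### A. Random Game Formulation

Let $d=p\lfloor N/2\rfloor$, so that $n/3\le d\le n/2$ and $m\le d$. Form two groups of $\lfloor N/2\rfloor$ coalitions, each controlling $d$ coordinates. If $N$ is odd, the remaining coalition has local costs $\frac\chi2\|x^N\|^2$ and is omitted from the notation. For $Q\in\mathbb R^{d\times d}$, write
$$\mathcal S(Q)=\begin{bmatrix}0&Q\\-Q^\top&0\end{bmatrix}.$$

Given matrices $G_1,\dots,G_m$, a unit vector $e$, a number $\omega>0$ and $0<\tau\le\kappa/(4\sqrt m)$, define
$$f^i_j(x)=\chi\Big(\tfrac12\|x^i\|^2+\tau\sqrt m\,\langle x^i,[\mathcal S(G_j)x]^i\rangle-\omega\langle x^i,e^i\rangle\Big).\tag{8}$$
Put
$$G=\frac1{\sqrt m}\sum_jG_j,\qquad S=\mathcal S(G),\qquad M=(I+\tau S)^{-1},\qquad\xi=Me.$$
The block $[\mathcal S(G_j)x]^i$ does not depend on $x^i$. Hence $F(x)=\chi((I+\tau S)x-\omega e)$ and $x^*=\omega\xi$. Since $S$ is skew-symmetric, Assumption 3 holds, $\|M\|\le1$, and $\|\xi\|^2=\langle e,\xi\rangle$.

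Both parts of Assumption 2 hold with the constant $\chi(1+\tau\sqrt m\max_j\|G_j\|)$. The game is therefore admissible whenever
$$\max_j\|G_j\|\le3,\qquad\omega\|\xi\|\le R.\tag{9}$$

An evaluation of (8) reveals one linear functional of one $G_j$. Until Lemma 7, let the $G_j$ have independent $\mathcal N(0,1/d)$ entries. Suppose that a bounded number of such functionals are observed adaptively, and let $\mathcal F$ be generated by the answers and the strategy's random seed.

For each $j$, orthonormalize the observed functionals in order, and complete them to an orthonormal basis of $\mathbb R^{d\times d}$. Index the elements $Q_a$ of these $m$ bases by the observed set $\mathcal O$ and the unobserved set $\mathcal U$. Put $A_a=\mathcal S(Q_a)/\sqrt{dm}$.

By rotational invariance and induction on the observations, each new coefficient is a Gaussian independent of the past, and the unobserved coefficients keep their original law. Thus, given $\mathcal F$,
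$$S=\hat S+\sum_{a\in\mathcal U}g_aA_a,\qquad\hat S=\mathbb E_{\mathcal F}S,\tag{10}$$
with independent standard Gaussians $g_a$. Direct computation gives
$$\sum_{a\in\mathcal O\cup\mathcal U}A_a^\top A_a=I,\qquad\|A_a\|^2\le\frac1{dm},\qquad\|A_a\|_F^2=\frac2{dm}.\tag{11}$$
By Parseval's identity, for every matrix $Y$ and vector $z$,
$$\sum_{a\in\mathcal U}\langle A_a,Y\rangle^2\le\frac2d\|Y\|_F^2,\qquad\sum_{a\in\mathcal U}(A_az)(A_az)^\top\preceq\frac2d\|z\|^2I.\tag{12}$$

### B. Auxiliary Results

**Lemma 4.** Let $y=\mathbb E_{\mathcal F}\xi$, $V=\mathbb E_{\mathcal F}\|\xi-y\|^2$, $\hat M=\mathbb E_{\mathcal F}M$, and $\Sigma=\sum_{a\in\mathcal U}(A_ay)(A_ay)^\top$.

1) If $z$ is $\mathcal F$-measurable and $A_az=0$ for all $a\in\mathcal U$, then
$$\|\operatorname{Cov}_{\mathcal F}\xi\|\le\frac{2\tau^2}d\mathbb E_{\mathcal F}\|\xi-z\|^2.$$

2) We have $|V-\tau^2\operatorname{tr}(\hat M\Sigma)|\le\tau^3\sqrt{8V\operatorname{tr}\Sigma/d}$.

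*Proof.* We have $\partial_aM=-\tau MA_aM$. Under the hypothesis of part 1,
$$\partial_a\langle v,\xi\rangle=-\tau\langle M^\top v,A_a(\xi-z)\rangle.$$
Lemma 1-1) and (12) now prove part 1. In the same way, for $\mathcal F$-measurable $Y$,
$$\operatorname{Var}_{\mathcal F}\langle Y,M\rangle\le\frac{2\tau^2}d\|Y\|_F^2.\tag{13}$$

For part 2, take the conditional expectation of $e=\xi+\tau S\xi$ and pair it with $y$. Since $V=\langle e,y\rangle-\|y\|^2$ and $\langle y,\hat Sy\rangle=0$, integration by parts gives
$$V=\tau\sum_{a\in\mathcal U}\langle y,A_a\mathbb E_{\mathcal F}[g_a\xi]\rangle=\tau^2\sum_{a\in\mathcal U}\mathbb E_{\mathcal F}\langle A_ay,MA_a\xi\rangle.$$
With $Y_k=\sum_{a\in\mathcal U}(A_ay)(A_ae_k)^\top$, this becomes
$$V-\tau^2\operatorname{tr}(\hat M\Sigma)=\tau^2\sum_{k=1}^{2d}\mathbb E_{\mathcal F}\big[\langle Y_k,M-\hat M\rangle[\xi-y]_k\big].$$
By (12), $\|Y_k\|_F^2\le\frac2d\operatorname{tr}\Sigma$. Hence (13) gives $\sum_k\operatorname{Var}_{\mathcal F}\langle Y_k,M\rangle\le8\tau^2\operatorname{tr}\Sigma/d$. The Cauchy–Schwarz inequality completes the proof. ∎

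**Lemma 5.** Suppose $d\ge64\tau^5$. Then $\mathbb EM=rI$, where $r=\mathbb E\|\xi\|^2\ge1/(2(1+\tau))$. If at most $\nu dm/2$ functionals are observed, then for all $s>0$,
$$\mathbb P\big(\|\hat M-rI\|_F>2\tau s\big)\le2\exp(-s^2/(4\nu)).$$

*Proof.* The law of $G$ is invariant under left and right orthogonal transformations, and the two diagonal blocks of $M$ have equal traces. Hence $\mathbb EM=rI$, with $r=\mathbb E\|\xi\|^2>0$.

Apply Lemma 4-2) with no observations. Then $y=re$, $V=r-r^2$ and $\operatorname{tr}\Sigma=r^2$, so
$$1\le r+\tau^2r^2+\tau^3\sqrt{8r/d}.$$
If $r<1/(2(1+\tau))$, the right side is less than $\frac12+\frac14+\frac14$, a contradiction.

For the tail bound, replace the observed coefficients of $S$ by fresh Gaussians. Given $\mathcal F$, the resulting matrix has the original law of $S$. On skew-symmetric matrices, the map $S\mapsto M$ is $\tau$-Lipschitz in the Frobenius norm. By (11),
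$$\|\hat M-rI\|_F\le\tau(\|\hat S\|_F+\sqrt\nu).$$

Let $\hat S_t$ be the conditional mean after $t$ observations. Then $\hat S_t=\hat S_{t-1}+g_tA_t$ with $A_t$ predictable, where $A_t=0$ for a redundant observation. Put $v_t=\nu+\sum_{u\le t}\|A_u\|_F^2\in[\nu,2\nu]$. A one-dimensional Gaussian integral gives
$$\mathbb E\Big[v_t^{-1/2}\exp\frac{\|\hat S_t\|_F^2}{2v_t}\,\Big|\,\text{past}\Big]\le v_{t-1}^{-1/2}\exp\frac{\|\hat S_{t-1}\|_F^2}{2v_{t-1}}.$$
Therefore $\mathbb E\exp(\|\hat S\|_F^2/(4\nu))\le\sqrt2$. Markov's inequality proves the claim for $s\ge\sqrt\nu$. For smaller $s$, the stated bound exceeds one. ∎

Fix a strategy and divide its evaluations into stages, padding with redundant ones if necessary. Set $y_0=0$. In stage $l\ge1$, we first observe all $2dm$ entries of the vectors $\mathcal S(G_j)y_{l-1}$. We then observe the strategy's next $\lfloor dm/2\rfloor$ evaluations. The extra observations serve only the analysis.

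Let $\mathcal F_l$ be the information after stage $l$. Put $y_l=\mathbb E[\xi\mid\mathcal F_l]$ for $l\ge1$, and $V_l=\mathbb E\|\xi-y_l\|^2$ for $l\ge0$. Thus $V_0=r$. We also set $V_{-1}=0$.

**Lemma 6.** Suppose $d\ge64\tau^4(1+\tau)$, and let
$$\eta=\frac{16(1+\tau)}{\tau^2},\qquad\delta_l=2\exp\Big(-\frac{r^2d}{10240\,\tau^2l}\Big).$$
Then, for $l\ge1$,
$$V_{l-1}\le(1+\eta)V_l+\frac{40l\tau^2}dV_{l-2}+\frac{32\delta_l}r.\tag{14}$$

*Proof.* Use the notation of Lemma 4 with $\mathcal F=\mathcal F_l$. Let $\Delta=y_l-y_{l-1}$, so that $\mathbb E\|\Delta\|^2=V_{l-1}-V_l$. The extra observations give $A_ay_l=A_a\Delta$ for $a\in\mathcal U$. By (11) and (12),
$$\operatorname{tr}\Sigma\le\|\Delta\|^2\le4,\qquad\|\Sigma\|_F\le\sqrt{2/d}\,\|\Delta\|^2.$$

Let $H_l$ be the sum of $A_a^\top A_a$ over all directions observed before the strategy's evaluations in stage $l$. This matrix is $\mathcal F_{l-1}$-measurable, $\operatorname{tr}H_l\le5l$, and $H_1=0$. The evaluations add at most $dm/2$ directions, so (11) gives
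$$\operatorname{tr}\Sigma\ge\tfrac12\|\Delta\|^2-\Delta^\top H_l\Delta.$$
For $l\ge2$, Jensen's inequality and Lemma 4-1), with $z=y_{l-2}$, give
$$\mathbb E\Delta^\top H_l\Delta\le\mathbb E\operatorname{tr}(H_l\operatorname{Cov}_{\mathcal F_{l-1}}\xi)\le\frac{10l\tau^2}dV_{l-2}.$$

Apply Lemma 5 with $\nu=5l$. Outside an event of probability at most $\delta_l$, we have $\|\hat M-rI\|_F\le\frac r8\sqrt{d/2}$. In all cases, $|\operatorname{tr}((\hat M-rI)\Sigma)|\le8$. Hence
$$\mathbb E\operatorname{tr}(\hat M\Sigma)\ge r\,\mathbb E\operatorname{tr}\Sigma-\tfrac r8\mathbb E\|\Delta\|^2-8\delta_l.$$

Lemma 4-2) and Young's inequality give $2V\ge\tau^2\operatorname{tr}(\hat M\Sigma)-2\tau^6\operatorname{tr}\Sigma/d$. Since $2\tau^4/d\le r/8$, the preceding bounds combine to
$$\frac{2V_l}{\tau^2}\ge\frac r4(V_{l-1}-V_l)-\frac{10lr\tau^2}dV_{l-2}-8\delta_l.$$
Multiply by $4/r$ and use $8/(\tau^2r)\le\eta$. ∎

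The error terms in (14) are small only in high dimension. To cover all dimensions, we use complex matrices. Let $h=\lfloor d/2\rfloor$, and let $G_j\in\mathbb C^{h\times h}$ have independent $\mathcal{CN}(0,1/h)$ entries. In (8), regard them as real matrices on $\mathbb R^{2h}$, padded with zeros if $d$ is odd.

An evaluation now reveals the real part of a complex-linear functional of one $G_j$. We include the whole functional in $\mathcal F$. As in (10), with complex bases and complex Gaussians,
$$G=\hat G+\tilde G,\qquad\tilde G=\frac1{\sqrt{hm}}\sum_{a\in\mathcal U}g_aQ_a.$$
Since $\mathbb E\|G\|_F^2=h$ and $|\mathcal O|+|\mathcal U|=mh^2$,
$$\mathbb E\|\hat G\|_F^2=\frac{\mathbb E|\mathcal O|}{hm}.\tag{15}$$
For $\lambda>0$, write $\Phi(Z)=\log\det(I+\lambda^2Z^\dagger Z)$.

**Lemma 7.** Let $Z\in\mathbb C^{h\times(h-1)}$ have independent $\mathcal{CN}(0,1/h)$ entries. For every fixed $Y$ of the same size,
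$$\mathbb E\Phi(Y+Z)\le\mathbb E\Phi(G)+\mathrm e\|Y\|_F^2+2(1+\log h).$$

*Proof.* By the Cauchy–Binet formula, $\exp\Phi(Y+Z)$ is the sum over $s$ of $\lambda^{2s}$ times the sum of the squared moduli of the $s\times s$ minors. Expand each minor into minors of $Y$ and of $Z$. Distinct minors of $Z$ are orthogonal in $L^2$, and a minor of order $t$ has second moment $t!/h^t$. The expected coefficient of $\lambda^{2s}$ is therefore $\sum_{l\le s}\sigma_lc_{s,l}$, where
$$c_{s,l}=\binom{h-l}{s-l}\binom{h-1-l}{s-l}\frac{(s-l)!}{h^{s-l}}.$$
Here $\sigma_l$ is the $l$-th elementary symmetric function of the squared singular values of $Y$, so $\sigma_l\le\|Y\|_F^{2l}/l!$.

In terms of falling factorials, and using $s\le h-1$,
$$\frac{c_{s,l}}{c_{s,0}}=\frac{h^l(s)_l}{(h)_l(h-1)_l}\le\frac{h^l}{(h)_l}\le\mathrm e^l.$$
Appending a column does not decrease $\Phi$. Jensen's inequality thus gives
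$$\mathbb E\Phi(Y+Z)\le\mathrm e\|Y\|_F^2+\log\mathbb E\exp\Phi(G).$$

Every nonzero minor of a bidiagonal matrix is, up to sign, a product of distinct entries. By Lemma 1-3), $\exp\Phi(G)$ has the law of $P(\Gamma)$, where $\Gamma$ is the vector of Gamma variables and $P$ is multi-affine with nonnegative coefficients.

A Gamma variable of shape $a$ satisfies $\mathbb E\log\Gamma_a\ge\log\mathbb E\Gamma_a-1/a$. Moreover, $\log P$ is convex in the logarithms of its arguments. Hence
$$\mathbb E\log P(\Gamma)\ge\log P(\mathbb E\Gamma)-2\sum_{a=1}^h\frac1a.$$
Since $P(\mathbb E\Gamma)=\mathbb EP(\Gamma)$, the claim follows. ∎

**Lemma 8.** Let $W_\lambda=(I+\lambda^2G^\dagger G)^{-1}$ and $X=\operatorname{tr}W_\lambda$. For every $\lambda>0$,
$$\frac{\lambda^2}h\mathbb EX^2+\mathbb EX=h.\tag{16}$$
Suppose also that $h\ge2$ and $\lambda\le h$. For an $\mathcal F$-measurable unit vector $y$, let $\theta=y^\dagger W_\lambda^2y/y^\dagger W_\lambda y$. Then
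$$\frac{\lambda^2}h\mathbb E[(2\theta-1)X]\le C\big(\mathbb E\|\hat G\|_F^2+\log h\big).\tag{17}$$

*Proof.* For a matrix $Z$, put $P_1=(I+\lambda^2ZZ^\dagger)^{-1}$ and $P_2=(I+\lambda^2Z^\dagger Z)^{-1}$. The Wirtinger derivatives in a direction $Q$ are
$$\partial_Q\Phi=\lambda^2\operatorname{tr}(P_2Z^\dagger Q),\qquad\bar\partial_Q\partial_Q\Phi=\lambda^2\operatorname{tr}(P_2Q^\dagger P_1Q)\ge0.$$
In particular, $\Phi$ is plurisubharmonic. The second expression sums to $\lambda^2\operatorname{tr}P_1\operatorname{tr}P_2$ over an orthonormal basis. Also, $\partial_Z\Phi(Z)=\operatorname{tr}(I-P_2)$. Integration by parts at $Z=G$ now gives (16).

Let $U$ be an $\mathcal F$-measurable isometry from $\mathbb C^{h-1}$ onto $y^\perp$, and take $Z=GU$. The Schur complement formulas give
$$X':=\operatorname{tr}P_2=X-\theta,\qquad\operatorname{tr}P_1=X'+1,\qquad\Phi(GU)=\Phi(G)+\log y^\dagger W_\lambda y.$$
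Set $\Xi=\operatorname{Re}\mathbb E\,\partial_{\hat GU}\Phi(GU)$. Integrate by parts in the unobserved directions, and then add the nonnegative second derivatives in the observed directions. This yields
$$h-1-\mathbb EX'-\Xi=\operatorname{Re}\mathbb E\,\partial_{\tilde GU}\Phi(GU)\le\frac{\lambda^2}h\mathbb E[X'(X'+1)].$$
Since $0<\theta\le1$, we have $X'(X'+1)\le X^2-(2\theta-1)X$. Comparison with (16) bounds the left side of (17) by $1+\Xi$.

It remains to bound $\Xi$. The function
$$\psi(s)=\mathbb E\Phi(\mathrm e^s\hat GU+\tilde GU)$$
is subharmonic on $\mathbb C$. It depends only on $\operatorname{Re}s$, because $\Phi$ and the conditional law of $\tilde G$ are invariant under multiplication by a phase. It is therefore convex on $\mathbb R$, and
$$2\Xi=\psi'(0)\le\psi(1)-\psi(0).$$

Add fresh complex Gaussian coefficients to $\tilde G$ in the observed directions. By the sub-mean-value property, this does not decrease the expectation of $\Phi$. Given $\mathcal F$, the matrix $\tilde GU$ then has independent $\mathcal{CN}(0,1/h)$ entries. Lemma 7 gives
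$$\psi(1)\le\mathbb E\Phi(G)+\mathrm e^3\,\mathbb E\|\hat G\|_F^2+2(1+\log h).$$
On the other hand,
$$\psi(0)\ge\mathbb E\Phi(G)-\mathbb E\log(1+\lambda^2\|G\|_F^2)\ge\mathbb E\Phi(G)-\log(1+h^3).$$
These two bounds prove (17). ∎

### C. Main Results

**Theorem 2.** There are absolute constants $c,C$ such that, for $N\ge2$, $1\le m\le p$, $\kappa\ge4$, $0<\varepsilon\le1/32$ and $n\ge CJ^6$,
$$c\,pJ\le T(\varepsilon)\le832\,pJ.$$

*Proof.* The upper bound is Theorem 1 with $w_0=0$. For the lower bound, use the real game with $\tau=\kappa/(4\sqrt m)$ and $\omega=R/\sqrt{2r}$.

*Size conditions.* Write $\ell=\log(1/\varepsilon)\ge1$. By (2), $J\ge4\tau\ell$. Therefore
$$\tau^2(1+\tau)^2J(\ell+\tau)\le8J^6.$$
Also, $\ell\le J\log(1+d)$ and $m\le d$. For a sufficiently large $C$, the condition $d\ge CJ^6/3$ and Lemma 5 consequently give
$$d\ge64\tau^4(1+\tau),\quad d\ge5120J(1+\tau)^3,\quad\delta_J\le\frac{\varepsilon}{512(1+\tau)^3},\quad m\,\mathrm e^{-d/2}\le\frac{r\varepsilon}4.\tag{18}$$

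*Decay of the variance.* Let $K=\lfloor\ell/(2\log(1+2\eta))\rfloor$. With $s=\sqrt m/\kappa$, we have $1+s\le1+2\eta\le(1+64s)^2$. Hence
$$\frac{J-1}{256}-1\le K\le J.$$
We claim that $V_l\ge V_{l-1}/(1+2\eta)$ for $1\le l\le K$. Suppose this holds at all earlier stages. Then $V_{l-2}\le(1+2\eta)V_{l-1}$ and $V_{l-1}\ge r\sqrt\varepsilon$.

Since $\tau^2(1+2\eta)\le32(1+\tau)^2$, (18) bounds each of the last two terms of (14) by $V_{l-1}/(4(1+\tau))$. Since also $1/(2(1+\tau))\le\eta/(1+2\eta)$, inequality (14) gives
$$(1+\eta)V_l\ge\frac{1+\eta}{1+2\eta}V_{l-1}.$$
This proves the claim, and so $V_K\ge r\sqrt\varepsilon$.

*Comparison with a successful strategy.* By (12), the function $\|\xi\|^2=\langle e,Me\rangle$ is $\tau\sqrt{2/d}$-Lipschitz in the standard Gaussian coefficients. Lemma 1 and (18) show that (9) fails with probability at most
$$m\,\mathrm e^{-d/2}+\exp\big(-r^2d/(4\tau^2)\big)\le r\varepsilon/2.$$
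Suppose that a strategy meeting Definition 2 makes at most $K\lfloor dm/2\rfloor$ evaluations in total. Project $\hat x/\omega$ onto the unit ball. The result is $\mathcal F_K$-measurable, so
$$V_K\le2r\varepsilon+4(r\varepsilon/2)=4r\varepsilon<r\sqrt\varepsilon,$$
a contradiction. Thus $NmT(\varepsilon)>K\lfloor dm/2\rfloor$, which gives $T(\varepsilon)\ge Kp/12$. This proves the theorem for $J\ge514$.

*Bounded $J$.* It suffices to show that $T(\varepsilon)>p/2$. Take
$$f^i_j(x)=\chi\big(\tfrac12\|x^i\|^2-\langle u^i_j,x^i\rangle\big),\qquad u^i_j\sim\mathcal N\big(0,\tfrac{mR^2}{4n}I_p\big)\text{ independent}.$$
Then $x^*\sim\mathcal N(0,\frac{R^2}{4n}I_n)$. There are $nm$ Gaussian directions, each evaluation observes at most one, and each unobserved direction contributes $R^2/(4nm)$ to the conditional variance of $x^*$.

After $nm/2$ evaluations, every estimator therefore has mean-square error at least $R^2/8$. A successful strategy, projected onto the ball of radius $R$, would have error at most
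$$\varepsilon R^2+4\,\mathbb E\big[\|x^*\|^2\mathbf 1_{\{\|x^*\|>R\}}\big].$$
For large $n$ this is less than $R^2/8$. Hence $NmT(\varepsilon)>nm/2$, as required. ∎

**Theorem 3.** There are absolute constants $c,C$ such that, for all $N\ge2$, $1\le m\le p$, $\kappa\ge4$ and $0<\varepsilon\le c$,
$$c\,p\Lambda\le T(\varepsilon)\le C\,p\Lambda\log(\kappa/\varepsilon).$$

*Proof.* *Upper bound.* Since $J\le1+(1+\kappa/\sqrt m)\log(1/\varepsilon)$, Theorem 1 covers the second term in the definition of $\Lambda$. For the first term, use the classical center-of-gravity method, starting from the ball of radius $2R$.

Let $\delta=\chi\sqrt\varepsilon R/2$. At the current centroid $w$, use $p+1$ evaluations per player to compute $\phi$ with $\|\phi-F(w)\|\le\delta/(4\kappa)$. If $\|\phi\|\le\delta$, then $\|w-x^*\|\le\sqrt\varepsilon R$, and we stop.

Otherwise, $\varrho=\|w-x^*\|\ge3\delta/(4L)$. It follows that $\langle\phi,w-x^*\rangle\ge\chi\varrho^2/2$ and $\|\phi\|\le2L\varrho$. The cut $\langle\phi,z-w\rangle\le0$ thus retains the ball of radius $\sqrt\varepsilon R/(16\kappa^2)$ about $x^*$.

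A cut through the centroid of a convex body retains at most a fraction $1-1/\mathrm e$ of its volume [23]. The method therefore stops within $O(n\log(\kappa/\varepsilon))$ steps.

*Lower bound.* If no constant $c$ works, there is a sequence of parameters along which $\varepsilon\to0$ and $T(\varepsilon)=o(p\Lambda)$. Since $T(\varepsilon)\ge1$ and $p\Lambda\le n^2$, we have $n\to\infty$.

If $\Lambda=O(\log n)$ along a subsequence, Theorem 2 at accuracy $1/32$ applies with $J=\Theta(\Lambda)$ and gives a contradiction. Hence $\Lambda/\log n\to\infty$.

Run a strategy attaining $T(\varepsilon)$ on the complex game. By (15),
$$\mathbb E\|\hat G\|_F^2\le k:=NT(\varepsilon)/h=o(\Lambda).$$
Choose $\lambda$ and $\tau$ so that
$$k+\log h=o(\lambda),\qquad\lambda=o(\tau),\qquad\tau=o(\Lambda).\tag{19}$$
Then $\tau=o(h)$, and eventually $\tau\le\kappa/(4\sqrt m)$. Take $\omega=R\sqrt{\tau/2}$, and take $e$ in the second group's copy of $\mathbb C^h$. Then $\xi=(u,v)$, where
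$$v=W_\tau e,\qquad u=-\tau Gv,\qquad\|u\|^2+\|v\|^2=e^\dagger W_\tau e.$$

By (16), $\mathbb EX\le h/\lambda$ and $\mathbb EX^2=(1-o(1))h^2/\lambda^2$. By Lemma 1-4), $\operatorname{Var}X\le\mathbb EX$. Consequently,
$$\lambda X/h\to1\quad\text{in }L^2.\tag{20}$$
The same holds with $\tau$ in place of $\lambda$.

Given the spectrum, unitary invariance shows that $e^\dagger W_\tau e$ has mean $\operatorname{tr}W_\tau/h$ and variance at most $\operatorname{tr}W_\tau/h^2$. Thus $\tau\|\xi\|^2\to1$ in probability. Lemma 1-2), applied to real and imaginary parts with $s=1/10$, gives
$$\mathbb P(\max_j\|G_j\|>3)\le2m\,\mathrm e^{-h/200}\to0.$$
So (9) holds with probability tending to one.

Next we bound $\|v\|$ from below. For each fixed $a\ge1$, comparison of eigenvalues gives
$$W_\tau\preceq(1+a^2)W_\tau^2+\frac2{a^2}W_{\tau/a}.$$
By (16), $\mathbb E\,e^\dagger W_{\tau/a}e\le a/\tau$. Markov's inequality then shows that $\tau\|v\|^2\ge1/(4(1+a^2))$ with probability at least $1-4/a-o(1)$. Since $a$ is arbitrary, $1/(\tau\|v\|^2)$ is bounded in probability. Hence, in probability,
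$$\frac{v^\dagger W_\lambda v}{\|v\|^2}\ge\Big(1+\frac{\lambda^2\|u\|^2}{\tau^2\|v\|^2}\Big)^{-1}\to1.$$

Let $\hat v$ be the block of $\hat x/\omega$ that estimates $v$. On admissible games, $\mathbb E\|\hat v-v\|^2\le2\varepsilon/\tau$. Therefore $\|\hat v-v\|/\|v\|\to0$ in probability.

Apply Lemma 8 with $y=\hat v/\|\hat v\|$, using a fixed unit vector if $\hat v=0$. Since $\|W_\lambda\|\le1$,
$$1\ge\theta\ge y^\dagger W_\lambda y\to1\quad\text{in probability}.$$
By (20), the left side of (17) is $(1+o(1))\lambda$. By (19), its right side is $o(\lambda)$. This contradiction proves the theorem. ∎

**Remark 3.** Consider the scalar actions of [1], with $N$ fixed. Up to the logarithmic factor, the number of evaluations per player is $m$ for $\kappa\le\sqrt m$, is $\sqrt m\,\kappa$ for $\sqrt m\le\kappa\le m^{3/2}$, and is $m^2$ for larger $\kappa$.

**Remark 4.** The hard local costs are quadratic and convex in $x^i$, so they satisfy the assumptions of [1] with $\mathcal L=L$. By Remark 1, Theorems 2 and 3 therefore also describe the class of [1] for each fixed $N$. The lower bounds use only the total number of evaluations, so an uneven division of the work does not help.

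## VI. Conclusions

In smooth, strongly monotone $N$-coalition games, function values suffice for geometric convergence to the exact NE with a constant step-size. Independent sampling by the $m$ players of a coalition replaces the condition number $\kappa$ by $\kappa/\sqrt m$ in the cost per player. The resulting rate is optimal up to a constant when $n\ge CJ^6$. In lower dimensions, a factor $O(\log(\kappa/\varepsilon))$ remains between our bounds. The optimal amount of communication and the effect of noisy evaluations are not settled here.
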